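# A Sharp Spectral Threshold for Uniqueness of the Optimal Competition in Resilient Consensus over Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Como, Shamma and Schenato showed that agents running the Friedkin-Johnsen dynamics against constant malicious agents do best with a competition parameter $\lambda^*$ strictly between 0 and 1. They left open whether $\lambda^*$ is unique. We answer this question in their model, which has i.i.d. priors and symmetric weights without self-loops, assuming at least two regular agents. There is a constant $\beta_*\in[0.81,0.812]$ such that i) if the second largest eigenvalue of the weight matrix is at most $\beta_*$, then for every malicious set and noise level the error is strictly convex in $(1-\lambda)^2$ and $\lambda^*$ is unique, and ii) under any larger eigenvalue bound, some network with one malicious agent has two global minimizers at some noise level. With self-loops allowed, the threshold is exactly $3/4$. Uniqueness also holds with high probability on large random regular graphs of any fixed degree at least 3, if a small enough fraction of the agents is malicious.

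## I. Introduction

"Trust, but verify," says the proverb. An agent in a sensor network or a robot team can rarely verify what its neighbors send, but it can decide how much to trust them. This decision matters for average consensus, where one agent that refuses to update can drag all the others to its own value.

A classical defense discards extreme messages, as in the W-MSR algorithm [3], whose guarantees need a sufficiently robust graph. Ballotta, Como, Shamma and Schenato [1] proposed instead to use the Friedkin-Johnsen (FJ) dynamics [4], in which each agent keeps a weight $\lambda$, called competition, on its own prior. Their main result is that every optimal $\lambda^*$ lies in $(0,1)$. The journal version [2] extends it to other priors, weights and attacks.

Both papers point out that they cannot prove $\lambda^*$ to be unique. Their error curves show a single minimum, and [2] reports strict convexity in all tests with diagonal prior covariance. Without a proof, one does not know whether local tuning finds the optimum, or whether a slightly stronger attack can call for a very different $\lambda$.

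We show that uniqueness fails in general, and we find the exact spectral gap that guarantees it. In the model of [1], **if the second largest eigenvalue of the nominal weight matrix is at most $\beta_*\approx0.811$, the error has exactly one critical point, whichever agents are malicious, and $\beta_*$ cannot be increased.** The condition can be checked before any attack occurs. It yields convexity in the variable $(1-\lambda)^2$, so it also covers tuning against several possible attacks at once.

Section II recalls the model. Section III proves the threshold and its sharpness. Section IV treats random regular graphs, including degree 3, the degree used in the experiments of [1]. Section V compares the results with earlier work, and Section VI lists open questions.

## II. Setup

There are $N$ agents, split into a set $\mathcal R$ of $R\ge2$ regular agents and a set $\mathcal M$ of $M\ge1$ malicious agents.

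**Assumption 1 (Priors).** The priors $\theta_i$ are i.i.d., with mean 0 and variance 1.

**Assumption 2 (Weights).** The nominal weight matrix $W$ is symmetric, stochastic and irreducible.

We write $\mu_2(W)$ for its second largest eigenvalue, taken with sign. We say that $W$ has *no self-loops* if its diagonal is zero, as is assumed in [1].

**Assumption 3 (Attack).** Each $m\in\mathcal M$ holds the constant state $\theta_m+v_m$. The noises $v_m$ have mean 0 and variance $d\ge0$, and are uncorrelated with each other and with the priors.

Regular agents follow the FJ dynamics
$$x_i(k+1)=\lambda\theta_i+(1-\lambda)\sum_jW_{ij}x_j(k),\qquad\lambda\in[0,1].$$
The consensus error is the steady-state value of
$$e(\lambda)=\mathbb E\sum_{i\in\mathcal R}(x_i-\bar\theta_{\mathcal R})^2,$$
where $\bar\theta_{\mathcal R}$ is the average of the regular priors.

Let $A=W_{\mathcal{RR}}$, $B=W_{\mathcal{RM}}$, $Q=I-A$ and $C=\mathbf 1\mathbf 1^\top/R$. Then $B\mathbf 1=Q\mathbf 1$. By irreducibility, $B\neq0$ and $A$ has spectral radius less than 1. We regard $e$ also as a function of
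$$t=\frac{\lambda}{1-\lambda}\qquad\text{or}\qquad u=(1-\lambda)^2=(1+t)^{-2}.$$
With $G=(tI+Q)^{-1}$, the steady state is $x_{\mathcal R}=tG\theta_{\mathcal R}+GB(\theta_{\mathcal M}+v)$. Hence
$$e=F+(1+d)D,\qquad F=\|tG-C\|_F^2,\qquad D=\|GB\|_F^2.\tag{1}$$
The error is continuous on $[0,1]$ and equals $R-1$ at $\lambda=1$. Below, "minimizer" means global minimizer.

## III. Uniqueness of the Optimal Competition

### A. Spectral Form of the Error

Let $0<q_1\le\dots\le q_R<2$ be the eigenvalues of $Q$, with orthonormal eigenvectors $\xi_j$. Define
$$a_j=1-q_j,\quad w_j=\frac{(\mathbf 1^\top\xi_j)^2}{R},\quad\bar w_j=1-w_j,\quad\sigma_j=w_jq_j^2+(1+d)\|B^\top\xi_j\|^2 .$$
Note that $\sum_jw_j=1$. Expanding (1) in the basis $\xi_j$ gives
$$e=\sum_j\frac{\bar w_jt^2+\sigma_j}{(t+q_j)^2}.\tag{2}$$
Therefore
$$f(t):=-\frac{de}{du}=\frac{(1+t)^3}{2}\frac{de}{dt}=(1+t)^3\sum_j\frac{\bar w_jq_jt-\sigma_j}{(t+q_j)^3}.\tag{3}$$

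We first record what holds on every network. Part (i) is [1, Prop. 3]. Part (ii) is a version of [1, Prop. 5 and Cor. 1] for global minimizers, proved by the usual comparative statics argument.

**Proposition 1 (Arbitrary networks).** Under Assumptions 1–3:

(i) $f(0)<0$ and $f(t)\to+\infty$ as $t\to\infty$, so all minimizers lie in $(0,1)$.

(ii) If $d<d'$, every minimizer for $d$ is smaller than every minimizer for $d'$. Minimizers tend to 1 as $d\to\infty$.

(iii) The minimizer is unique for all but finitely many $d$.

*Proof.* Part (i) follows from (3), since $\sum_j\sigma_j>0$ and $\sum_j\bar w_j=R-1>0$.

For (ii), note that $D=\sum_j\|B^\top\xi_j\|^2/(t+q_j)^2$ has negative derivative. Let $\lambda,\lambda'$ be minimizers for $d,d'$. Adding the two optimality inequalities gives $D(\lambda')\le D(\lambda)$, so $\lambda'\ge\lambda$. If $\lambda'=\lambda$, the two stationarity conditions give $D'(\lambda)=0$, which is impossible. The limit follows from $(1+d)D(\lambda)\le e(1)=R-1$.

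By (ii), the intervals spanned by the minimizers for different $d$ are disjoint. The set of $d$ with several minimizers is thus countable. It is also semialgebraic by the Tarski–Seidenberg theorem, so it is finite. ∎

The curvature of $e$ is governed by the functions
$$g_t(q)=2t-t^2-(1+4t)q,\qquad h_t(q)=-\frac{q\,g_t(q)}{(t+q)^4}.$$
Indeed, differentiation gives
$$\frac{d}{dt}\frac{t(1+t)^3q}{(t+q)^3}=(1+t)^2h_t(q),\qquad\frac{d^2}{du^2}\frac{t^2}{(t+q)^2}=\frac{(1+t)^5}{2}h_t(q).\tag{4}$$
We define the threshold as
$$\beta_*=\inf\{\beta\in(0,1):\ h_t(1-\beta)+h_t(1+\beta)<0\text{ for some }t>0\}.\tag{5}$$
Appendix A proves that $0.81\le\beta_*\le0.812$. By continuity in $\beta$,
$$h_t(1-\beta_*)+h_t(1+\beta_*)\ge0\quad\text{for all }t>0.\tag{6}$$

### B. Networks Below the Threshold

We aim to show that $f$ is increasing. The first lemma uses the nonnegativity of the weights.

**Lemma 1.** For $t>0$,
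$$\frac{f'(t)}{(1+t)^2}\ge\sum_j\bar w_jh_t(q_j)+S_t,\qquad S_t:=3\sigma_1a_1\left[\frac1{(t+q_1)^4}-\frac1{(t+1)^4}\right]\ge0.\tag{7}$$

*Proof.* By (3) and (4),
$$\frac{f'(t)}{(1+t)^2}=\sum_j\bar w_jh_t(q_j)+3\sum_j\frac{\sigma_ja_j}{(t+q_j)^4}.$$
Since $w_jq_j^2=(\xi_j^\top B\mathbf 1)^2/R$ and $A,B$ have nonnegative entries,
$$\sum_j\sigma_ja_j=\tfrac1R(B\mathbf 1)^\top A(B\mathbf 1)+(1+d)\operatorname{tr}(B^\top AB)\ge0 .$$
Hence
$$\sum_j\frac{\sigma_ja_j}{(t+q_j)^4}\ge\sum_j\sigma_ja_j\left[\frac1{(t+q_j)^4}-\frac1{(t+1)^4}\right].$$
Each bracket has the sign of $a_j$, so every term on the right is nonnegative. Keep only the first. ∎

**Lemma 2.** Let $t,q>0$.

(a) $g_t(q)\le(1-q)(1-4q)$. Moreover, $h_t(q)\ge0$ if $q\ge1/4$, if $q\ge2t$, or if $t\ge2$.

(b) If $q<\gamma\le1/4$, then
$$h_t(q)\ge\min\{h_t(\gamma),0\}-\frac{\gamma-q}{(t+q)^4}.$$

*Proof.* We have $g_t(q)=(1-q)(1-4q)-(t-1+2q)^2$. Since $g_t$ is decreasing, $g_t(q)\le g_t(1/4)\le0$ for $q\ge1/4$. The other two cases follow from $g_t(q)\le2t-q$ and $g_t(q)\le2t-t^2$.

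For (b), we may assume $g_t(q)>0$. Take $y\in[q,\gamma]$ with $g_t(y)\ge0$. Then
$$(t+y)^4h_t'(y)=2t-t^2+2g_t(y)\frac{y-t}{y+t}.$$
If $y\le t$, the right side is at most $2t-t^2\le1$. If $y>t$, then $g_t(y)\le2t-y<t$, and the right side is at most $4t<1$. Thus $h_t'(y)\le(t+q)^{-4}$. Integrate from $q$ to $\gamma$ or to the zero of $g_t$, whichever comes first. ∎

A spectral gap of $W$ does not keep $q_1$ away from zero: with one attacker, $q_1\le1/R$. The term $h_t(q_1)$ can therefore be very negative. The next lemma shows that this slow mode is strongly exposed to the attackers, so that $S_t$ compensates for it.

**Lemma 3.** Suppose $\mu_2(W)\le1-\gamma$ with $0<\gamma\le1/4$. Then $q_2\ge\gamma$. If $q_1<\gamma$ and $0<t\le2$, then
$$S_t\ge8.2\,\gamma(1-\gamma)\,\bar w_1\frac{\gamma-q_1}{(t+q_1)^4}.\tag{8}$$

*Proof.* Restricting $I-W\succeq\gamma(I-\mathbf 1\mathbf 1^\top/N)$ to the regular coordinates gives $Q\succeq\gamma(I-\rho C)$, where $\rho=R/N$. By the Courant–Fischer theorem, $q_2\ge\gamma$. Testing on $\xi_1$ gives
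$$q_1\ge\gamma(1-\rho w_1)=\gamma\,[(1-\rho)+\rho\bar w_1].$$
Consequently
$$\gamma-q_1\le\gamma\rho w_1,\qquad q_1^2\ge4\gamma^2(1-\rho)\rho\bar w_1 .$$
By Cauchy–Schwarz, $\|B^\top\xi_1\|^2\ge(\xi_1^\top B\mathbf 1)^2/M=q_1^2w_1R/M$. Combining these bounds,
$$\sigma_1\ge\frac{w_1q_1^2}{1-\rho}\ge4\gamma^2\rho w_1\bar w_1\ge4\gamma\bar w_1(\gamma-q_1).$$
Finally, $a_1>1-\gamma$ and $(t+q_1)/(t+1)\le3/4$. Substituting into the definition of $S_t$ gives (8), because $12\,(1-(3/4)^4)>8.2$. ∎

The other modes may also contribute negative terms to (7). We control their sum through a cubic lower bound on $h_t$, in the spirit of linear programming bounds for graphs [5].

**Lemma 4.** Let $\beta=\beta_*$ and $\gamma=1-\beta$, and suppose $h_t(\gamma)<0$. There is a polynomial $p(a)=-c_1a+c_3a^3$ with $c_1\ge c_3\ge0$ such that
$$p(a)\le h_t(1-a)\quad\text{for }-1\le a\le\beta,\tag{9}$$
$$p(a)\le h_t(\gamma)+\frac{a-\beta}{4(t+\gamma)^4}\quad\text{for }\beta\le a\le1.\tag{10}$$

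*Proof.* From $g_t(\gamma)>0$ we get $t<2-4\gamma<3/2$. For $s>0$, set
$$\psi(s)=\frac{h_t(1+s)}{s}=(1+t)\frac{1+1/s}{(1+t+s)^3}+3t\frac{1+s}{(1+t+s)^4}.$$
The first term is a product of positive, decreasing, convex functions. The function $(1+s)/(1+t+s)^4$ has first and second derivatives
$$\frac{t-3-3s}{(1+t+s)^5}<0,\qquad\frac{12+12s-8t}{(1+t+s)^6}>0 .$$
So $\psi$ is positive, decreasing and convex, and so is $y\mapsto\psi(\sqrt y)$. The tangent to the latter at $y=\beta^2$ gives
$$\psi(s)\ge\psi(\beta)\,[1-c(s^2-\beta^2)],\qquad c:=-\frac{\psi'(\beta)}{2\beta\psi(\beta)}>0.\tag{11}$$
Writing $\psi(s)=(1+1/s)\,[(1+t)^2+(1+4t)s]/(1+t+s)^4$ and taking the logarithmic derivative, we find
$$c\le\frac1{2\beta}\left(\frac1{\beta(1+\beta)}+\frac4{1+\beta}\right)<2,$$
since $\beta\ge0.81$. As $1-\beta^2<1/2$, the bracket in (11) is positive for $s\le1$.

Define
$$\kappa=-h_t(\gamma)/\beta>0,\qquad p(a)=-\kappa a\,[1-c(a^2-\beta^2)].$$
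Then $c_3=\kappa c>0$ and $c_1-c_3=\kappa[1-c(1-\beta^2)]>0$. We check three ranges.

*Range $-1\le a<0$.* By (6), $\psi(\beta)\ge\kappa$. Inequality (11) with $s=-a$ gives (9).

*Range $0\le a\le\beta$.* Here $p(a)\le-\kappa a\le0$, so we may assume $h_t(1-a)<0$. Then $q=1-a$ lies in $[\gamma,q_0)$, where $q_0\le1/4$ is the zero of $g_t$. On this interval the function
$$\frac{-h_t(q)}{1-q}=(1+4t)\frac{q(q_0-q)}{(1-q)(t+q)^4}$$
has logarithmic derivative less than $\frac1{q(1-q)}-\frac1{q_0-q}$. This is negative, because $q(1-q)>0.15$ and $q_0-q\le0.062$. The function is therefore at most its value $\kappa$ at $q=\gamma$. Hence $h_t(1-a)\ge-\kappa a\ge p(a)$.

*Range $\beta\le a\le1$.* We have $p(\beta)=h_t(\gamma)$ and $p'(a)=\kappa[c(3a^2-\beta^2)-1]\le4\kappa$. By Lemma 2(a),
$$\kappa\le\frac{\gamma(1-4\gamma)}{(t+\gamma)^4}\le\frac1{16(t+\gamma)^4},$$
and (10) follows. ∎

Lemmas 1–4 combine into the main result.

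**Theorem 1 (Unique optimal competition).** Let Assumptions 1–3 hold, and suppose that either

(a) $W$ has no self-loops and $\mu_2(W)\le\beta_*$, or

(b) $\mu_2(W)\le3/4$, with self-loops allowed.

Then, for every malicious set with $1\le M\le N-2$ and every $d\ge0$, the error is a strictly convex function of $u=(1-\lambda)^2$. It has exactly one critical point $\lambda^*\in(0,1)$, is strictly decreasing in $\lambda$ on $[0,\lambda^*]$, and is strictly increasing on $[\lambda^*,1]$. The map $d\mapsto\lambda^*$ is continuous and strictly increasing.

*Proof.* Put $\gamma=1-\beta_*$ in case (a) and $\gamma=1/4$ in case (b). We show that the right side of (7) is nonnegative for all $t>0$. For $t\ge2$ this is Lemma 2(a), so let $t<2$.

Since $0.188\le\gamma\le1/4$, we have $8.2\,\gamma(1-\gamma)\ge5/4$. If $q_1<\gamma$, Lemmas 2(b) and 3 therefore give
$$\bar w_1h_t(q_1)+S_t\ge\bar w_1\left[\min\{h_t(\gamma),0\}+\frac{\gamma-q_1}{4(t+\gamma)^4}\right].\tag{12}$$

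Suppose first that $h_t(\gamma)\ge0$, which always holds in case (b). Since $g_t$ is decreasing, $h_t(q_j)\ge0$ whenever $q_j\ge\gamma$. Only $q_1$ can be smaller than $\gamma$, and (12) handles it.

Suppose now that $h_t(\gamma)<0$, so that we are in case (a). Take $p$ from Lemma 4. Apply (9) to each $j$ with $q_j\ge\gamma$. If $q_1<\gamma$, apply (12) and (10) to $j=1$. This yields
$$\sum_j\bar w_jh_t(q_j)+S_t\ge\sum_j\bar w_jp(a_j)=\operatorname{tr}[(I-C)p(A)].$$
The trace equals
$$-c_1\operatorname{tr}A+c_3\operatorname{tr}A^3+\frac{c_1\mathbf 1^\top A\mathbf 1-c_3\mathbf 1^\top A^3\mathbf 1}{R}.$$
There are no self-loops, so $\operatorname{tr}A=0$. Since $A$ is nonnegative and substochastic, $\operatorname{tr}A^3\ge0$ and $0\le\mathbf 1^\top A^3\mathbf 1\le\mathbf 1^\top A\mathbf 1$. As $c_1\ge c_3\ge0$, the trace is nonnegative.

Thus $f'\ge0$. Being a nonconstant rational function, $f$ is strictly increasing. Since $de/du=-f$ and $u$ decreases with $t$, the error is strictly convex in $u$. By Proposition 1(i), $f$ changes sign exactly once.

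Monotonicity of $\lambda^*$ in $d$ is Proposition 1(ii). Continuity holds because limits of minimizers are minimizers and the minimizer is unique. ∎

Convexity is preserved by sums and maxima, which gives two further consequences.

**Corollary 1 (Uncertain and noisy attacks).** Let the priors and $W$ be as in Theorem 1. Each of the following costs is strictly convex in $u$ and has a unique minimizer, which lies in $(0,1)$.

(i) The maximum, or any weighted average, of $e$ over finitely many scenarios $(\mathcal M,d)$.

(ii) The error under the attack $x_m(k)=\theta_m+v_m+n_m(k)$ of [2], provided the covariance $V$ of $v$ has nonnegative entries. Here $n(k)$ is zero-mean white noise with any covariance $\Omega$, and $\theta,v,n$ are mutually uncorrelated.

*Proof.* For (i), finite maxima and averages of strictly convex functions are strictly convex. Every scenario has an error that decreases near $\lambda=0$ and increases near $\lambda=1$.

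For (ii), expanding $G$ in powers of $A$ shows that the error is
$$e|_{d=0}+\sum_{j\ge0}(j+1)u^{1+j/2}\operatorname{tr}(VB^\top A^jB)+\sum_{j\ge0}u^{j+1}\operatorname{tr}(A^jB\Omega B^\top A^j).$$
All the traces are nonnegative. Both series are therefore convex and nondecreasing in $u$, and they have bounded derivative on $[0,1]$. Proposition 1(i) then excludes the endpoints. ∎

### C. Networks Above the Threshold

The lower bound (9) can be tight at $a=\pm\beta_*$. This suggests a network of strongly coupled pairs in which one agent's partner is malicious.

**Theorem 2 (Sharpness).** For every $b>\beta_*$, there is an instance of Assumptions 1–3 with no self-loops, $\mu_2(W)<b$, $M=1$ and $d>0$ whose error has at least two global minimizers. If self-loops are allowed, the same holds for every $b>3/4$.

*Proof.* **The networks.** In the first case, use (5) to choose $\beta<\min\{b,1\}$ and $t_0>0$ with $h_{t_0}(1-\beta)+h_{t_0}(1+\beta)<0$. Let $N$ be even, and let $J$ be the permutation matrix of a perfect matching that pairs $N-1$ with $N$. Set
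$$W=\beta J+\epsilon(\mathbf 1\mathbf 1^\top-I-J),\qquad\epsilon=\frac{1-\beta}{N-2}.$$
Its eigenvalues are $1$, $\beta-2\epsilon$ and $-\beta$, with multiplicities $1$, $N/2-1$ and $N/2$. Put $\nu=(\delta_\beta+\delta_{-\beta})/2$.

In the second case, choose $3/4<\beta<\min\{b,1\}$ and $t_0=2\beta-1$. Then $g_{t_0}(1-\beta)=\beta(4\beta-3)>0$. Let $J$ exchange $N-1$ and $N$ and fix the other agents, and set
$$W=\beta J+(1-\beta)\mathbf 1\mathbf 1^\top/N .$$
Its eigenvalues are $1$, $\beta$ and $-\beta$, with multiplicities $1$, $N-2$ and $1$. Put $\nu=\delta_\beta$.

In both cases agent $N$ is malicious, and $\int h_{t_0}(1-a)\,d\nu(a)<0$.

**The limit $N\to\infty$.** Fix $t>0$. By interlacing, the empirical spectral distribution of $A$ tends to $\nu$. Since $F=\sum_jt^2/(t+q_j)^2+O(1)$,
$$F/N\to U_\nu:=\int\frac{t^2}{(t+1-a)^2}\,d\nu(a).\tag{13}$$
Let $\chi$ be the indicator vector of agent $N-1$. Both $\|B-\beta\chi\|$ and $\|A\chi\|$ are $O(N^{-1/2})$. Since $\|G\|\le1/t$, we get $\|GB-\beta\chi/(1+t)\|\to0$, and so
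$$D\to\beta^2u.\tag{14}$$

**A parameter that is never optimal.** Let $\lambda_0=t_0/(1+t_0)$. By (4), $U_\nu$ is strictly concave in $u$ on an interval around $\lambda_0$. Fix $\lambda_-<\lambda_0<\lambda_+$ in this interval. Define $\omega\in(0,1)$, depending on $N$, by
$$D(\lambda_0)=\omega D(\lambda_-)+(1-\omega)D(\lambda_+).$$
By (14), $\omega$ converges to the weight that satisfies the same identity with $u$ in place of $D$. By (13) and strict concavity, for large $N$,
$$F(\lambda_0)>\omega F(\lambda_-)+(1-\omega)F(\lambda_+).$$
By (1), this inequality also holds for $e$, for every $d$. So $\lambda_0$ is never a minimizer.

**Two minimizers.** For $\lambda\ge\lambda_0$, (2) gives $e\ge(R-1)t_0^2/(t_0+2)^2$. When $d=0$, we have $e/N\to U_\nu$ pointwise, and $U_\nu\to0$ as $\lambda\to0$. Hence, for large $N$, all minimizers at $d=0$ lie below $\lambda_0$.

Fix such an $N$. Consider the set of $d$ having a minimizer in $[0,\lambda_0]$ and the set of $d$ having one in $[\lambda_0,1]$. These sets are closed and cover $[0,\infty)$. The first contains 0. The second contains all large $d$ by Proposition 1(ii), and does not contain 0. By connectedness they share a point $d_0>0$. At $d_0$ there is a minimizer strictly on each side of $\lambda_0$. ∎

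*Remark 1 (The optimum jumps).* By Proposition 1(ii), every choice of $\lambda^*(d)$ in these networks is discontinuous at $d_0$. The error at $d_0$ is neither convex nor unimodal in $\lambda$.

## IV. Random Regular Networks

Theorem 2 concerns the worst network with a given spectral gap. Particular networks above the threshold may still have a unique optimum, and we now show that typical sparse regular graphs do.

Fix $\Delta\ge3$. Let $W$ be the adjacency matrix, divided by $\Delta$, of a uniformly random simple $\Delta$-regular graph on $N$ vertices. We use two known facts as $N\to\infty$ with $\Delta N$ even.

- Friedman's theorem [6], [7]: for every $\epsilon>0$, $\mu_2(W)\le2\sqrt{\Delta-1}/\Delta+\epsilon$ with probability tending to 1.
- The Kesten–McKay law [8]: the empirical spectral distribution of $W$ converges weakly, in probability, to the measure $\nu_\Delta$ with
$$\int\frac{d\nu_\Delta(a)}{1-\alpha a}=\frac{2(\Delta-1)}{\Delta-2+\sqrt{\Delta^2-4(\Delta-1)\alpha^2}},\qquad0\le\alpha<1.\tag{15}$$

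**Theorem 3.** For each $\Delta\ge3$ there is $\eta>0$ such that, with probability tending to 1, the conclusions of Theorem 1 hold under Assumptions 1 and 3, simultaneously for all malicious sets with $1\le M\le\eta N$ and all $d\ge0$. If $\Delta\ge5$, they hold for all $1\le M\le N-2$.

*Proof.* For $\Delta\ge5$ we have $2\sqrt{\Delta-1}/\Delta\le0.8<\beta_*$, so Theorem 1 applies.

In general, we may assume $\mu_2(W)\le1-\gamma$ with $\gamma=0.05$, and we take $\eta\le1/101$. Then
$$q_1\le\mathbf 1^\top Q\mathbf 1/R=\mathbf 1^\top B\mathbf 1/R\le M/R\le0.01 .$$
It suffices to show that the right side of (7) is nonnegative. The range $t\ge2$ is covered by Lemma 2(a).

For $t\le\gamma/2$, Lemmas 2(a) and 3 give $h_t(q_j)\ge0$ for $j\ge2$. Also $h_t(q_1)\ge-q_1/(t+q_1)^4$, since $g_t\le1$. This term is compensated by (8), because $8.2\,\gamma(1-\gamma)(\gamma-q_1)>0.015>q_1$.

For $t\in[\gamma/2,2]$, the function $h_t(q)$ is bounded and Lipschitz in $(t,q)$ for $q\in[0,2]$. Appendix B shows that $\int h_t(1-a)\,d\nu_\Delta(a)>0$. By compactness, this integral is at least some $2c_0>0$ on the whole range. By the Kesten–McKay law and equicontinuity, with probability tending to 1,
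$$\operatorname{tr}h_t(I-W)\ge c_0N\quad\text{for all }t\in[\gamma/2,2].$$
By interlacing, the eigenvalue counting functions of $Q$ and $I-W$ differ by at most $M$. Together with $\sum_jw_j=1\le M$, this gives
$$\sum_j\bar w_jh_t(q_j)\ge c_0N-KM$$
for an absolute constant $K$ and every malicious set. Take $\eta\le c_0/K$. ∎

*Remark 2 (Relation to the experiments).* Theorem 3 agrees with the single minimum seen on 3-regular graphs in [1]. It is asymptotic, so it does not certify the 100-agent instances plotted there.

## V. Comparison with Existing Literature

The closest results are [1, Prop. 3] and [2, Thm. 1], which place the minimizers in $(0,1)$ by examining the derivative at the endpoints. Theorem 1 describes the error on the whole interval, and Theorem 2 shows that its eigenvalue bound is the best possible. The setting of [2] also includes nonsymmetric weights and other prior covariances, which we do not treat. The examples of Theorem 2 without self-loops lie within that setting, so the convexity observed numerically in [2] is not a general property.

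The discussion after [1, Prop. 5] states that a unique critical point for one $d$ implies a unique critical point for all $d$. Theorem 2 shows that this needs an additional hypothesis. On every network, $f$ is strictly increasing on $[2,\infty)$ by Lemmas 1 and 2, and by (3) it is negative on $[0,2]$ for large $d$. The critical point is therefore always unique for large $d$, including on networks that have two minimizers at $d_0$.

Spectral expansions like (2) are standard for Laplacian regularization [9]. A related question arises in ridge regression. Stephenson, Frangella, Udell and Broderick [10] show that the cross-validation loss can have several local minima, and that it is quasiconvex for a sufficiently flat spectrum under further assumptions. Our argument uses the entrywise nonnegativity of $W$, and it allows $Q$ to be arbitrarily ill-conditioned.

## VI. Conclusion and Future Research

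For symmetric weights and i.i.d. priors, we found the largest bound on $\mu_2(W)$ that guarantees a unique optimal competition against constant malicious agents. It is $\beta_*\approx0.811$ without self-loops and $3/4$ with them. Below the threshold, tuning $\lambda$ is a convex problem after a change of variable. Above it, the optimum can jump.

The extremal networks here are weighted and dense, so the threshold for uniform weights on graphs of a given degree remains open. So do the corresponding questions for directed networks, correlated priors and agent-dependent competition.

## Appendix

### A. Bounds on $\beta_*$

Put $z=\beta/(1+t)\in(0,\beta)$. By (4), $(1+t)^2[h_t(1-\beta)+h_t(1+\beta)]$ is the $t$-derivative of
$$\Psi=\frac{\beta-z}{z}\left[\frac{1-\beta}{(1-z)^3}+\frac{1+\beta}{(1+z)^3}\right]=2\,\frac{\beta(1+6z^2+z^4)-z(1+3z^2)-\beta^2z(3+z^2)}{z(1-z^2)^3}.$$
Differentiation gives $d\Psi/dz=-2\beta P(\beta,z)/[z^2(1-z^2)^4]$, where
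$$P(\beta,z)=1-13z^2+\Big(\frac{12}\beta+20\beta\Big)z^3-33z^4+\Big(\frac{12}\beta+4\beta\Big)z^5-3z^6 .$$
Since $z$ decreases with $t$, the sum in (5) has the sign of $P$. As $P(0.812,0.63)<-0.0007$, we get $\beta_*\le0.812$.

Now suppose the sum is negative for some $\beta\le0.81$. Then $g_t(1-\beta)>0$, which forces $\beta>3/4$ and $t<4\beta-2$. Hence $z>\beta/(4\beta-1)>0.36$. For such $z$,
$$\partial_\beta P=4z^3\left[5+z^2-3(1+z^2)/\beta^2\right]<0\quad\text{for all }0<\beta\le0.81 .$$
Therefore
$$P(\beta,z)\ge P(0.81,z)\ge1-13z^2+31.014z^3-33z^4+18.054z^5-3z^6 .$$
With $x=z-0.63$, polynomial division writes the right side as $x^2r(z)+r_1x+r_0$, where $|r_1|<0.025$, $r_0>0.0009$ and
$$r(z)=-3z^4+14.274z^3-13.82406z^2+7.9303338z+2.478990002 .$$
On $[0,1]$ we have $r(z)\ge2+z(11z^2-14z+7)\ge2$. Thus $P\ge2x^2-0.025|x|+0.0009>0$, a contradiction. So $\beta_*\ge0.81$.

### B. Positivity for the Kesten–McKay Law

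Let $U=U_{\nu_\Delta}$ as in (13). By (4), we must show $d^2U/du^2>0$.

Put $n=\Delta-1\ge2$ and $\alpha=1-\lambda=\Delta s/(1+ns^2)$, with $s\in(0,1/n)$. Then $u=\alpha^2$ has positive derivative in $s$, and $\lambda=(1-s)(1-ns)/(1+ns^2)$. The right side of (15) equals $\Gamma=(1+ns^2)/(1-s^2)$. Hence
$$U=\lambda^2\frac{d(\alpha\Gamma)}{d\alpha}=\frac{(1-ns)^2(1+s^2)}{(1+s)^2(1-ns^2)},$$
$$-\frac{dU}{du}=\frac{(1-ns)(1-s)(1+ns^3)(1+ns^2)^3}{\Delta s(1+s)^3(1-ns^2)^3}>0 .$$
With $x=ns\in(0,1)$, the logarithmic derivative in $s$ of the last expression is
$$-\frac n{x(1-x)}-\left(\frac1{1-s}+\frac3{1+s}\right)+\frac{3xs}{1+xs^2}+\frac{12x}{1-x^2s^2}.$$
The first term is at most $-13.5x$, since $x^2(1-x)\le4/27$. The expression in parentheses is at least $2+\sqrt3$, by Cauchy–Schwarz. Since $s<1/2$, the last two terms are at most $6/5$ and $16x$. The total is at most $2.5+1.2-(2+\sqrt3)<0$. Hence $d^2U/du^2>0$.

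## References

[1] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Competition-based resilience in distributed quadratic optimization," *IEEE Conf. Decision and Control*, 2022. arXiv:2203.14099.

[2] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," *IEEE Trans. Autom. Control*, vol. 69, no. 4, pp. 2308–2323, 2024.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, pp. 766–781, 2013.

[4] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[5] H. Nozaki, "Linear programming bounds for regular graphs," *Graphs Combin.*, vol. 31, 2015.

[6] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

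[7] C. Bordenave, "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts," arXiv:1502.04482.

[8] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, pp. 203–216, 1981.

[9] P.-Y. Chen and S. Liu, "Bias-variance tradeoff of graph Laplacian regularizer," arXiv:1706.00544, 2017.

[10] W. T. Stephenson, Z. Frangella, M. Udell, and T. Broderick, "Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression," *NeurIPS*, 2021. arXiv:2107.09194.
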